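\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fb}{\mathfrak b}
\newcommand{\sA}{\mathsf A}
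\newcommand{\sS}{\mathsf S}

\begin{document}
\title[One actuator and one sensor generically suffice]{One actuator and one sensor generically suffice for output-based receding horizon stabilization of nonautonomous parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known stabilization results for general nonautonomous parabolic equations with fixed actuators and sensors require sufficiently many of them. We prove that one of each is generically enough. Consider a linear scalar equation with bounded coefficients. For a residual set of perturbations of its reaction coefficient, \emph{every} nonzero actuator and \emph{every} nonzero sensor yield an output-based receding horizon control that is stabilizing with any prescribed exponential rate. The perturbation is part of the model known to the controller; it can be smooth and supported in any given open set. For a given actuator, sensor, and rate, a suitable perturbation of size~$\eps$ allows stabilization with energy at most~$\eps^{-2-o(1)}$, and the exponent~$2$ cannot be lowered in general. The genericity result also holds for the Oseen equations in two and three dimensions. It gives local output feedback stabilization of the Navier--Stokes equations to generic smooth flows with any single actuator and any single sensor.
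\end{abstract}

\maketitle

\section{Introduction}
This paper is about the stabilization of linear parabolic-like equations
\begin{equation}\label{sys}
\dot y+Ay+\Arc y=u\Phi,\qquad y(0)=y_0,\qquad w=(y,\Psi)+\delta,
\end{equation}
in a Hilbert space~$H$. Here~$A$ is a diffusion operator and~$\Arc=\Arc(t)$ is a reaction--convection operator. The scalar input~$u(t)$ drives a single actuator~$\Phi\in H$. The scalar output~$w(t)$ comes from a single sensor~$\Psi\in H$ and carries a measurement error~$\delta(t)$. The initial state is unknown. The model example is
\begin{equation}\label{scalar}
\partial_ty-\nu\Delta y+a(x,t)y+b(x,t)\cdot\nabla y=u(t)\Phi(x)
\end{equation}
in a bounded domain~$\Omega$, with~$\Phi$ and~$\Psi$ the indicator functions of two small subdomains.

Azmi and Rodrigues~\cite{AR24} coupled a receding horizon control with a Luenberger observer. They proved that the resulting output-based receding horizon control (ORHC) is stabilizing under stabilizability and detectability assumptions. For~\eqref{scalar}, they verify these assumptions by covering~$\Omega$ with a chessboard of~$M$ actuators and~$S$ sensors, with~$M$ and~$S$ large enough.

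Some condition on~$M$ and~$S$ is needed if all coefficients are to be covered, since an autonomous equation can have unstable eigenvalues of high multiplicity. We ask whether the need for many devices is typical or exceptional. We show that it is exceptional. For a typical nonautonomous equation one actuator and one sensor suffice, whatever their size, shape, and location.

\subsection{Main contributions}
Let~$a$ and~$b$ be bounded, and let~$\cO\subset\Omega$ be any nonempty open set.
\begin{enumerate}
\item \emph{Generic equations} (Theorem~\ref{T:scalar}). There is a residual set of perturbations~$q(x,t)$ such that the equation with reaction coefficient~$a+q$ is uniformly stabilizable and detectable at every rate, for all~$\Phi\ne0$ and all~$\Psi\ne0$ simultaneously. The ORHC then works with~$M=S=1$. This holds among bounded perturbations, among smooth ones supported in~$\cO$, and even among combinations of~$d+1$ fixed profiles with smooth time-dependent amplitudes. The same~$q$ still works after arbitrary bounded time-independent coefficients are added.
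\item \emph{The energy} (Theorem~\ref{T:scalar} and Proposition~\ref{P:lower}). For given~$\Phi$, $\Psi$, and rate, a suitable smooth perturbation of size~$\eps$, supported in~$\cO$, allows output-based stabilization with energy at most~$\eps^{-2-o(1)}$. For some equations, no perturbation of this size and no input can do better than~$c\,\eps^{-2}$. Small random perturbations from a suitable finite-dimensional family give exponential decay almost surely.
\item \emph{Fluids} (Theorem~\ref{T:NS}). In dimensions two and three, at any viscosity, the Navier--Stokes equations are locally stabilizable to a generic smooth bounded flow by output feedback, with any one actuator and any one sensor.
\end{enumerate}
All three follow from abstract results, Theorems~\ref{T:generic} and~\ref{T:quant}. The first statement has no autonomous analogue: an unstable autonomous equation is never stabilizable by an actuator orthogonal to an unstable eigenvector of its adjoint.

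\subsection{Some related literature}
Finite-dimensional stabilization to a nonstationary flow goes back to Barbu, Rodrigues, and Shirikyan~\cite{BRS11}. Explicit feedbacks and observers for nonautonomous equations are given in~\cite{KR19,Rod21}, and ORHC is studied in~\cite{AR24,AR26}. For the concrete equations in these works, the number of devices is taken large enough. A single actuator is used in~\cite{AKR21}, but it moves through the domain.

For autonomous equations, the Fattorini criterion identifies the least number of actuators with a spectral multiplicity~\cite{BT14}; see also~\cite{Opt26} for optimal numbers of actuators and outputs stabilizing a three-dimensional fluid to rest. Multiplicities are generically one for scalar elliptic operators~\cite{Uhl76}. These spectral arguments are not available for general time-dependent coefficients. For finite-dimensional time-varying systems, generic controllability is studied in~\cite{Dau71,JN98}.

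The closest ideas come from two other areas. In the theory of mixing, a rough random force makes the linearization around a trajectory approximately controllable by a suitable saturating family of modes~\cite{HM06,KNS20}. In our setting the actuator is arbitrary, the perturbation can be smooth, and the estimates are uniform in time. In finite dimensions, the universal inputs of Sussmann~\cite{Sus79} and the prevalent delay embeddings of~\cite{SYC91} are obtained by comparing a number of constraints with a dimension. We replace the dimension by a growth rate of covering numbers, using the construction known from exponential attractors~\cite{EMZ00}. The link between stabilization and weak observability inequalities is known~\cite{TWX20}, as are feedbacks built from Gramians~\cite{KP77}; we prove the versions we need.

\subsection{Contents}
Section~\ref{S:orhc} describes the algorithm. Section~\ref{S:main} contains the abstract assumptions and results. Section~\ref{S:ex} treats scalar equations and fluids, and Section~\ref{S:concl} lists some open questions.

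\section{Output based receding horizon control}\label{S:orhc}
\subsection{Setting}
The space~$H$ is real and separable, with scalar product~$(\cdot,\cdot)$ and norm~$|\cdot|$. The operator~$A$ is self-adjoint and positive definite with compact inverse, $V=D(A^{1/2})$, and~$\Arc\in L^\infty(\R_+,\cL(V,H))$. We write~$U(t,s)$ for the evolution operator of~$\dot y+Ay+\Arc y=0$, and~$\|\cdot\|$ for operator norms and~$L^2$-norms in time. The energy spent by an input is
\[
\mathcal J=\int_0^\infty\bigl(|y(t)|^2+|u(t)|^2\bigr)\dd t .
\]

\subsection{The algorithm}
The parameters are an integer horizon~$m\ge1$ and a gain~$\kappa\ge1$. Put~$t_n=nm$. We call~$I_n=(t_n,t_{n+1})$ a \emph{block}, and we set~$U_n=U(t_{n+1},t_n)$. Define~$\cC_n,\cD_n\colon H\to L^2(I_n)$ by
\[
\cC_n\xi=\bigl(U(\cdot,t_n)\xi,\Psi\bigr),\qquad \cD_n\xi=\bigl(U(t_{n+1},\cdot)^*\xi,\Phi\bigr).
\]
For~$t\in \overline{I_n}$, let~$O_n(t)=\cC_n^*1_{(t_n,t)}\cC_n$ be the observability Gramian, and put
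\begin{equation}\label{L}
L(t)=-\kappa\,U(t,t_n)\bigl(1+\kappa O_n(t)\bigr)^{-1}U(t,t_n)^*\Psi,\qquad t\in I_n.
\end{equation}

\medskip\noindent\textbf{Algorithm ORHC$(m,\kappa)$.} Choose any guess~$\widehat y(0)=\widehat y_0$. For~$n=0,1,2,\dots$:
\begin{enumerate}
\item Find the minimizer~$u\in L^2(I_n)$ of~$|\bar y(t_{n+1})|^2+\kappa^{-1}\|u\|^2$, where
\[
\dot{\bar y}+A\bar y+\Arc\bar y=u\Phi,\qquad \bar y(t_n)=\widehat y(t_n).
\]
\item Apply~$u$ to~\eqref{sys} on~$I_n$, and record the output~$w$.
\item Update the estimate on~$I_n$ by
\[
\dot{\widehat y}+A\widehat y+\Arc\widehat y=u\Phi+\bigl((\widehat y,\Psi)-w\bigr)L .
\]
\end{enumerate}

\subsection{Observations}
The algorithm uses the coefficients on the current block only. The perturbations considered below belong to these coefficients. They are known to the controller and do not depend on the state.

We use a terminal penalty and a fixed sampling time because this gives good quantitative bounds. The algorithm of~\cite{AR24} has no terminal penalty and selects its sampling times online. Theorem~\ref{T:generic} also verifies the hypotheses of its stability theorem, \cite[Thm.~3.11]{AR24}, with~$M=S=1$ and with the state penalization~$Q=(\cdot,\Psi)$.

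\subsection{Theoretical strategy}
A random perturbation on a unit time interval is likely to make one given solution visible to the sensor. The difficulty is to make all slowly decaying solutions visible at once, since they form an infinite-dimensional set that depends on the perturbation.

We show that these solutions are shadowed, after a transient and up to an error~$\eta$, by at most~$N^m$ sequences, with~$N$ independent of~$\eta$. Each sequence stays invisible with probability at most~$C^mp^{m/4}$, where~$p\to0$ as~$\eta\to0$. A union bound concludes. The actuator and the sensor do not change in time, so letting them range over a compact set only costs a factor independent of~$m$.

\section{Stabilizing property of the ORHC input}\label{S:main}
\subsection{Stabilizability and detectability}
\begin{definition}
Let~$\mu>0$. System~\eqref{sys} is \emph{$\mu$-stabilizable} if there are~$K\in L^\infty(\R_+,H)$ and~$C\ge1$ such that all solutions of~$\dot y+Ay+\Arc y=(y,K)\Phi$ satisfy
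\[
|y(t)|\le C\e^{-\mu(t-s)}|y(s)|,\qquad t\ge s\ge0.
\]
It is \emph{$\mu$-detectable} if the same holds for~$\dot y+Ay+\Arc y=(y,\Psi)L$, for some~$L\in L^\infty(\R_+,H)$.
\end{definition}

\begin{definition}
The block~$I_n$ is \emph{$(\vartheta,\kappa)$-good} if, for all~$\xi\in H$,
\begin{equation}\label{good}
|U_n\xi|^2\le\vartheta^2\bigl(|\xi|^2+\kappa\|\cC_n\xi\|^2\bigr)\quad\text{and}\quad
|U_n^*\xi|^2\le\vartheta^2\bigl(|\xi|^2+\kappa\|\cD_n\xi\|^2\bigr).
\end{equation}
\end{definition}

\subsection{Assumptions}
We describe~$\Arc$ by its coefficients on unit time intervals.

\begin{assumption}\label{A:coef}
$E$ is a weak$^*$ closed subspace of the dual of a separable Banach space. The map~$\sA\colon E\to L^\infty((0,1),\cL(V,H))$ is linear and bounded. If~$c_n\to c$ weakly$^*$ and~$z\in L^2((0,1),V)$, then~$\sA(c_n)z\to\sA(c)z$ weakly in~$L^2((0,1),H)$.
\end{assumption}

A sequence~$\mathbf c=(c_k)\in\ell^\infty(\N,E)$ defines~$\Arc(k+t)=\sA(c_k)(t)$ for~$t\in(0,1)$. We identify~$c'\in E$ with a constant sequence, that is, with a $1$-periodic coefficient. Bounded weak$^*$ closed subsets of~$E$ are compact and metrizable.

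For~$c\in E$ and~$0\le s\le t\le1$, let~$U_c(t,s)$ be the evolution operator associated with~$A+\sA(c)$. Define~$T_c^\pm\in\cL(H)$ and~$C^\pm_{c,\Psi}\in\cL(H,L^2(0,1))$ by
\begin{align*}
T_c^+&=U_c(1,0),& C^+_{c,\Psi}\xi&=\bigl(U_c(\cdot,0)\xi,\Psi\bigr),\\
T_c^-&=U_c(1,0)^*,& C^-_{c,\Psi}\xi&=\bigl(U_c(1,\cdot)^*\xi,\Psi\bigr).
\end{align*}
The next assumption concerns a linear subspace~$\cG\subset E$ of perturbations and an order~$r\in\{1,2,\dots,\infty\}$. The perturbation in it may depend on the solution.

\begin{assumption}\label{A:reveal}
Take either sign, and let~$c\in E$, $\Psi\in H\setminus\{0\}$, and~$\xi\in H$ with~$T_c^\pm\xi\ne0$. Then there are~$g\in\cG$ and a finite~$j$, with~$0\le j\le r$, such that
\[
\partial_\sigma^j\,C^\pm_{c+\sigma g,\Psi}\,\xi\big|_{\sigma=0}\ne0 .
\]
\end{assumption}

\begin{assumption}\label{A:space}
$\cP$ is a Fr\'echet space continuously embedded in~$\ell^\infty(\N,E)$. For every~$g\in\cG$, the map~$(\sigma_k)\mapsto(\sigma_kg)$ is continuous from~$\ell^\infty(\N,\R)$ into~$\cP$.
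\end{assumption}

\subsection{Auxiliary results}
We first show that good blocks give stability.

\begin{lemma}\label{L:loop}
Let~$\Lambda\ge1$ bound~$\|U(t,s)\|$ for~$k\le s\le t\le k+1$, $k\in\N$. Suppose that all blocks are $(\e^{-2\mu m},\kappa)$-good. Then~\eqref{sys} is $\mu$-stabilizable and $\mu$-detectable, and ORHC$(m,\kappa)$ satisfies, for~$t\ge0$,
\begin{equation}\label{loop}
|y(t)|+|\widehat y(t)|+\|u\|_{L^2(t,t+1)}\le D^m\sqrt\kappa\,\Bigl(\e^{-\mu t}\bigl(|y_0|+|\widehat y_0|\bigr)+\sqrt\kappa\,\|\delta\|_{L^\infty}\Bigr).
\end{equation}
The constant~$D$ depends only on~$\Lambda$, $\mu$, and~$|\Phi|$.
\end{lemma}
\begin{proof}
Put~$z=\widehat y-y$, and write~$y_n,\widehat y_n,z_n$ for the values at~$t_n$. For later use we only assume, at first, that~$I_n$ is $(\vartheta_n,\kappa)$-good with~$\vartheta_n\le\Lambda^m$. Every block is $(\Lambda^m,\kappa)$-good. By~\eqref{good},
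\begin{equation}\label{gram}
\|U_n(1+\kappa\cC_n^*\cC_n)^{-1/2}\|\le\vartheta_n,\qquad\|(1+\kappa\cD_n^*\cD_n)^{-1/2}U_n\|\le\vartheta_n .
\end{equation}
The error solves~$\dot z+Az+\Arc z=((z,\Psi)-\delta)L$. Differentiation shows that, on~$I_n$,
\begin{equation}\label{zformula}
z(t)=U(t,t_n)\bigl(1+\kappa O_n(t)\bigr)^{-1}\bigl(z_n+\kappa\,\cC_n^*1_{(t_n,t)}\delta\bigr).
\end{equation}
We also have~$\|(1+\kappa O_n(t))^{-1/2}\cC_n^*1_{(t_n,t)}\|\le\kappa^{-1/2}$.

In step~(1), $\bar y(t_{n+1})=U_n\widehat y_n+\cD_n^*u$, so the optimal value is~$|(1+\kappa\cD_n^*\cD_n)^{-1/2}U_n\widehat y_n|^2$. Hence~$|\bar y(t_{n+1})|\le\vartheta_n|\widehat y_n|$ and~$\|u\|_{L^2(I_n)}\le\sqrt\kappa\,\vartheta_n|\widehat y_n|$. Since~$y_{n+1}=\bar y(t_{n+1})-U_nz_n$, we obtain
\begin{equation}\label{rec}
|z_{n+1}|\le\vartheta_n\bigl(|z_n|+\sqrt\kappa\,\|\delta\|_{L^2(I_n)}\bigr),\qquad
|y_{n+1}|\le\vartheta_n|y_n|+2\Lambda^m|z_n| .
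\end{equation}
By~\eqref{zformula} and Duhamel's formula, for~$t\in I_n$ and some~$D_0=D_0(\Lambda,|\Phi|)$,
\begin{equation}\label{inblock}
|y(t)|+|z(t)|+\|u\|_{L^2(I_n)}\le D_0^m\sqrt\kappa\,\bigl(|y_n|+|z_n|+\|\delta\|_{L^2(I_n)}\bigr).
\end{equation}
Now take~$\vartheta_n=\vartheta=\e^{-2\mu m}$. Iterating~\eqref{rec} gives, with~$C=C(\mu)$,
\[
|y_n|+|z_n|\le\vartheta^n\bigl(|y_0|+|z_0|\bigr)+2n\Lambda^m\vartheta^{n-1}|z_0|+C\Lambda^m\sqrt{\kappa m}\,\|\delta\|_{L^\infty}.
\]
Together with~\eqref{inblock} and~$n\vartheta^n\le\mu^{-1}\e^{-\mu t_n}$, this proves~\eqref{loop}.

The function~$L$ in~\eqref{L} is bounded, and for~$\delta=0$ the error contracts by the factor~$\vartheta$ over each block. This gives $\mu$-detectability. Apply the same construction to the adjoint equation on each block, backwards in time and with~$\Phi$ in place of~$\Psi$. Transposing, we obtain a bounded feedback~$K$ whose closed-loop map over~$I_n$ is~$(1+\kappa\cD_n^*\cD_n)^{-1}U_n$. By~\eqref{gram}, this gives $\mu$-stabilizability.
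\end{proof}

\begin{lemma}\label{L:reg}
Let Assumption~\ref{A:coef} hold. The operators~$T_c^\pm$ and~$C^\pm_{c,\Psi}$ are compact. They are entire functions of~$c$, with all derivatives bounded on bounded sets of~$(c,\Psi)$. On such sets, these operators and their derivatives in any fixed direction are continuous from the weak$^*\times$weak topology into the operator norm.
\end{lemma}
\begin{proof}
The following standard bounds are uniform for bounded~$c$ and~$\xi$. We have~$\|U_c(t,s)\|_{\cL(H,V)}\le C(t-s)^{-1/2}$. The solution~$z=U_c(\cdot,s)\xi$ is bounded in~$L^2(V)\cap H^1(V')$ on~$(s,1)$, and in~$L^2(D(A))\cap H^1(H)$ on~$(s',1)$ for each~$s'>s$. In particular, $U_c(t,s)$ is compact for~$t>s$. The operators~$C^\pm_{c,\Psi}$ are Hilbert--Schmidt.

Let~$c_n\to c$ weakly$^*$ and~$\xi_n\to\xi$ weakly. A subsequence of~$z_n=U_{c_n}(\cdot,s)\xi_n$ converges weakly in the first space and, by the Aubin--Lions lemma, strongly in every~$L^2((s',1),V)$. By Assumption~\ref{A:coef}, the limit is~$z=U_c(\cdot,s)\xi$. For~$t>s$ the vectors~$z_n(t)$ are bounded in~$V$, so~$z_n(t)\to z(t)$ in~$H$. As the sequence~$\xi_n$ was arbitrary, $U_{c_n}(t,s)\to U_c(t,s)$ in norm. If also~$\Psi_n\to\Psi$ weakly, dominated convergence gives~$C^\pm_{c_n,\Psi_n}\to C^\pm_{c,\Psi}$ in norm.

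Iterating Duhamel's formula expands~$U_{c+g}(t,s)$ into terms that are $j$-linear in~$g$, of norm at most~$C^{j+1}\|g\|^j/\Gamma(1+j/2)$. This gives analyticity and the bounds on the derivatives. Finally, pointwise convergence of the functions of~$\sigma$ obtained by replacing~$c_n$ with~$c_n+\sigma g$, together with these bounds, implies convergence of their derivatives.
\end{proof}

Next we show that a random perturbation is likely to reveal a given solution. For~$g_1,\dots,g_J\in\cG$ and~$\sigma\in[-1,1]^J$ we write~$g(\sigma)=\sum_i\sigma^ig_i$. Random vectors~$\sigma,\sigma_0,\sigma_1,\dots$ are always independent and uniformly distributed in this cube.

\begin{lemma}\label{L:small}
Let Assumptions~\ref{A:coef} and~\ref{A:reveal} hold. Let~$R>0$ and~$\theta\in(0,1)$, and let~$\cK\subset H\setminus\{0\}$ be weakly compact. There are~$g_1,\dots,g_J\in\cG$ with~$\sum_i\|g_i\|\le1$, a finite integer~$\bar r$ with~$1\le\bar r\le r$, and~$C_0>0$ with the following property. For either sign, if
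\begin{equation}\label{cone}
\|c\|\le R,\qquad\Psi\in\cK,\qquad|\xi|\le1,\qquad|T^\pm_c\xi|\ge\theta/2,
\end{equation}
then
\[
\mathbb P\bigl(\|C^\pm_{c+\eps g(\sigma),\Psi}\,\xi\|\le\eta\bigr)\le C_0\,\eps^{-1}\eta^{1/\bar r}\qquad\text{for all }\eps\in(0,1]\text{ and }\eta>0.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{L:reg}, for each sign the triples~$(c,\Psi,\xi)$ satisfying~\eqref{cone} form a compact set for the weak topologies. At each of them, Assumption~\ref{A:reveal} provides~$g$, $j$, and a unit vector~$\psi\in L^2(0,1)$ such that~$\partial_\sigma^j(\psi,C^\pm_{c+\sigma g,\Psi}\xi)_{L^2}\ne0$ at~$\sigma=0$. This derivative stays away from zero on a neighborhood of the triple. Choose a finite subcover for both signs, with data~$(g_i,j_i,\psi_i)$, and put~$\bar r=\max\{1,j_1,\dots,j_J\}$.

The derivatives of the next order are uniformly bounded. So, after multiplying all~$g_i$ by a small constant, there is~$c_*>0$ with the following property. For each triple in~\eqref{cone} there is an index~$i$ such that
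\[
F(\tau)=\bigl(\psi_i,C^\pm_{c+g(\tau),\Psi}\xi\bigr)_{L^2}\quad\text{satisfies}\quad|\partial_{\tau^i}^{j_i}F|\ge c_*\ \text{ on }[-1,1]^J .
\]
For~$\eta\ge c_*$ the claim is trivial once~$C_0\ge c_*^{-1/\bar r}$. Let~$\eta<c_*$. If~$j_i=0$, the probability is zero. Otherwise we use the sublevel set estimate~\cite{CCW99}: if~$|f^{(j)}|\ge c_*$ on an interval, then~$\{|f|\le\eta\}$ has measure at most~$C_j(\eta/c_*)^{1/j}$. We apply it in the variable~$\tau^i\in[-\eps,\eps]$ and integrate over the other variables.
\end{proof}

The following lemma is the core of the paper.

\begin{lemma}\label{L:block}
Let Assumptions~\ref{A:coef} and~\ref{A:reveal} hold, and let~$R,\mu>0$. Let~$\cK\subset H\setminus\{0\}$ be weakly compact, and let~$\fB$ be a weak$^*$ compact subset of the ball of radius~$R$ in~$E$. There are~$g_1,\dots,g_J\in\cG$ with~$\sum_i\|g_i\|\le1$, a finite~$\bar r\le r$, and~$\Lambda\ge1$ such that, for each~$\gamma\in(0,1)$ and all small enough~$\eps>0$, there is an integer~$m\ge1$ with the following property. Put
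\[
\sqrt\kappa=(\Lambda\e^{\mu})^m\,\eps^{-\bar r(1+\gamma)}.
\]
Let~$c_0,\dots,c_{m-1}\in E$ have norm at most~$R$. Then, with probability at least~$1-\eps$, the block~$(0,m)$ with coefficients
\[
c_j+c'+\eps g(\sigma_j),\qquad0\le j<m,
\]
is $(\e^{-\mu m},\kappa)$-good for all~$c'\in\fB$ and all~$\Phi,\Psi\in\cK$ simultaneously. If~$\fB$ and~$\cK$ are finite, we can take~$m\le\gamma\log(1/\eps)$.
\end{lemma}
\begin{proof}
\emph{Step 1: constants.} For~$\|c\|\le2R+1$ and~$\Psi\in\cK$, let~$\Lambda\ge1$ bound~$\|U_c(t,s)\|$, $\|C^\pm_{c,\Psi}\|$, and the Lipschitz constant of~$c\mapsto T_c^\pm$. Put~$\theta=(\Lambda\e^\mu)^{-4}$. Take~$g_i$, $\bar r$, and~$C_0$ from Lemma~\ref{L:small}, applied with~$2R$, $\theta$, and~$\cK$.

Fix~$\Theta\ge2$ with~$\log\Theta\ge4\bar r(1+\gamma)/\gamma$. By Lemma~\ref{L:reg}, the set
\[
\{\theta^{-1}T_c^\pm x:\ \|c\|\le2R+1,\ |x|\le1\}
\]
is compact in~$H$. Choose a finite set~$\cN\subset H$ such that each of its points is within~$1/\Theta$ of~$\cN$. The set~$\cN$ does not depend on~$\eps$.

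Put~$\eta=\eps^{\bar r(1+\gamma)}$ and~$\eta'=\theta\eta/(8\Lambda)$. By uniform continuity, $\fB\times\cK$ has a finite subset, with~$N_0$ elements, having the following property. Every~$(c',\Psi)\in\fB\times\cK$ has a representative~$(\widehat c\,',\widehat\Psi)$ in it such that
\[
\|T^\pm_{c+c'}-T^\pm_{c+\widehat c\,'}\|\le\eta',\qquad\|C^\pm_{c+c',\Psi}-C^\pm_{c+\widehat c\,',\widehat\Psi}\|\le\eta'\qquad\text{for }\|c\|\le R+1 .
\]
Let~$m$ be the least positive even integer satisfying
\begin{equation}\label{choosem}
\Theta^{-m/2}\le\eta/(4\Lambda)\qquad\text{and}\qquad2N_0\,\eps^{\gamma m/5}\le\eps .
\end{equation}
If~$\fB$ and~$\cK$ are finite, then~$N_0$ is bounded independently of~$\eps$, and the choice of~$\Theta$ gives~$m\le\gamma\log(1/\eps)$ for small~$\eps$.

We now treat the first inequality in~\eqref{good}, and omit the sign~$+$. We write~$T_j,C_j$ for the operators with coefficient~$c_j+c'+\eps g(\sigma_j)$ and sensor~$\Psi$. We write~$\widehat T_j,\widehat C_j$ for those with~$(\widehat c\,',\widehat\Psi)$ in place of~$(c',\Psi)$.

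\emph{Step 2: solutions that violate the inequality.} Let~$|z_0|=1$ and~$z_{j+1}=T_jz_j$. Define~$\rho_0=1$ and~$\rho_{j+1}=\beta_j\rho_j$, where
\[
\beta_j=\theta\ \text{ if }\ |z_{j+1}|\le\theta\rho_j\quad\text{(a \emph{down} step)},\qquad\beta_j=\Lambda\ \text{ otherwise}\quad\text{(an \emph{up} step)}.
\]
Then~$x_j=z_j/\rho_j$ lies in the unit ball, and~$x_{j+1}=\beta_j^{-1}T_jx_j$.

If at least~$m/4$ steps are down, then~$|z_m|\le\theta^{m/4}\Lambda^m=\e^{-\mu m}$. If~$\|C_jx_j\|>\eta$ for some~$j$, then
\[
|z_m|\le\Lambda^m\rho_j\le\Lambda^m\eta^{-1}\|C_jz_j\|\le\e^{-\mu m}\sqrt\kappa\,\|\cC_0z_0\| .
\]
In both cases the inequality holds for~$z_0$. So, if it fails, there are at least~$m/4$ indices~$j\in[m/2,m)$ with
\begin{equation}\label{hidden}
|T_jx_j|>\theta\qquad\text{and}\qquad\|C_jx_j\|\le\eta .
\end{equation}

\emph{Step 3: shadowing.} Let~$h_0=1$ and~$h_{j+1}=h_j/\Theta+\eta'/\theta$. Then~$h_j\le\Theta^{-j}+2\eta'/\theta$, so~$h_j\le\eta/(2\Lambda)$ for~$j\ge m/2$. A \emph{label} consists of a representative~$(\widehat c\,',\widehat\Psi)$ and a sequence of pairs~$(\beta_j,v_j)\in\{\theta,\Lambda\}\times\cN$, $0\le j<m$. There are at most~$N_0(2\#\cN)^m$ labels. With each label we associate
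\[
\widehat x_0=0,\qquad\widehat x_{j+1}=\Pi\bigl(\beta_j^{-1}\widehat T_j\widehat x_j+h_jv_j\bigr),
\]
where~$\Pi$ is the projection onto the closed unit ball of~$H$. For a fixed label, $\widehat x_j$ is a continuous function of~$\sigma_0,\dots,\sigma_{j-1}$ only.

For every sequence~$(x_j)$ from Step~2 there is a label with~$|x_j-\widehat x_j|\le h_j$ for all~$j$. Indeed, take the representative of~$(c',\Psi)$ and the factors~$\beta_j$ from Step~2, and argue by induction. We have
\[
x_{j+1}-\beta_j^{-1}\widehat T_j\widehat x_j=\beta_j^{-1}(T_j-\widehat T_j)x_j+\beta_j^{-1}\widehat T_j(x_j-\widehat x_j).
\]
The first term has norm at most~$\eta'/\theta$. Since~$\beta_j\ge\theta$, the second is within~$h_j/\Theta$ of~$h_jv_j$ for some~$v_j\in\cN$. Finally, $\Pi$ is nonexpansive and fixes~$x_{j+1}$.

For this label and~$j\ge m/2$, property~\eqref{hidden} implies
\begin{equation}\label{event}
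|T_{c_j+\widehat c\,'}\,\widehat x_j|\ge\theta-\eta'-\Lambda h_j-\Lambda\eps\ge\theta/2,\qquad\|\widehat C_j\widehat x_j\|\le\eta+\eta'+\Lambda h_j\le2\eta,
\end{equation}
provided that~$\eps$ is small.

\emph{Step 4: the union bound.} Fix a label, and consider the event that~$|T_{c_j+\widehat c\,'}\widehat x_j|\ge\theta/2$ and~$\|\widehat C_j\widehat x_j\|\le2\eta$. It depends only on~$\sigma_0,\dots,\sigma_j$. By Lemma~\ref{L:small}, its conditional probability given~$\sigma_0,\dots,\sigma_{j-1}$ is at most~$p=2C_0\eps^\gamma$, which is less than~$1$ for small~$\eps$. Hence the probability that at least~$m/4$ of these events occur is at most~$2^mp^{m/4}$.

We sum over the labels. By Step~2 and~\eqref{event}, the first inequality in~\eqref{good} fails for some~$(c',\Psi,z_0)$ with probability at most
\[
N_0\bigl(4\,\#\cN\,p^{1/4}\bigr)^m\le N_0\,\eps^{\gamma m/5}\le\eps/2 .
\]
Here the first bound holds for small~$\eps$, because~$\#\cN$ and~$C_0$ do not depend on~$\eps$. The second is~\eqref{choosem}.

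The second inequality in~\eqref{good} is treated in the same way, with the sign~$-$, with~$\Phi$ in place of~$\Psi$, and with the intervals and the vectors~$\sigma_j$ taken in reverse order.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{T:generic}
Let Assumptions~\ref{A:coef}--\ref{A:space} hold, and let~$\mathbf c\in\ell^\infty(\N,E)$. There is a dense $G_\delta$ set~$\cR\subset\cP$ such that the following holds for all
\[
\mathbf q\in\cR,\qquad c'\in E,\qquad\Phi,\Psi\in H\setminus\{0\},\qquad\mu>0 .
\]
System~\eqref{sys} with coefficient~$\mathbf c+\mathbf q+c'$ is $\mu$-stabilizable and $\mu$-detectable. Moreover, there are~$m$, $\kappa$, and~$C$ such that ORHC$(m,\kappa)$ satisfies
\begin{equation}\label{final}
|y(t)|+|\widehat y(t)|+\|u\|_{L^2(t,t+1)}\le C\e^{-\mu t}\bigl(|y_0|+|\widehat y_0|\bigr)+C\|\delta\|_{L^\infty}
\end{equation}
for all~$y_0,\widehat y_0\in H$, all~$\delta\in L^\infty(\R_+)$, and all~$t\ge0$. For fixed~$(c',\Phi,\Psi,\mu)$, these conclusions hold on an open dense subset of~$\cP$.
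\end{theorem}
\begin{proof}
For an integer~$l\ge1$, let~$\fB_l$ be the closed ball of radius~$l$ in~$E$, and let
\[
\cK_l=\{\Phi\in H:\ |\Phi|\le l,\ |A^{-1}\Phi|\ge1/l\}.
\]
Since~$A^{-1}$ is compact, the sets~$\cK_l$ are weakly compact. They increase to~$H\setminus\{0\}$. Let~$\cR_l$ be the set of~$\mathbf q\in\cP$ for which there are~$m$, $\kappa\ge1$, and~$\vartheta<\e^{-lm}$ such that all blocks of~$\mathbf c+\mathbf q+c'$ are $(\vartheta,\kappa)$-good, for all~$c'\in\fB_l$ and~$\Phi,\Psi\in\cK_l$.

The set~$\cR_l$ is open. Indeed, a small change of~$\mathbf q$ in~$\ell^\infty(\N,E)$ changes~$U_n$, $\cC_n$, and~$\cD_n$ by at most a small~$\iota$, uniformly in~$n$, $c'$, $\Phi$, and~$\Psi$. Then~\eqref{good} persists with~$\vartheta+\iota(1+\vartheta\sqrt\kappa)$ in place of~$\vartheta$.

The set~$\cR_l$ is dense. Given~$\mathbf q\in\cP$, apply Lemma~\ref{L:block} with~$\fB_l$, $\cK_l$, the rate~$l+1$, $\gamma=1/2$, and~$R=l+\|\mathbf c+\mathbf q\|_{\ell^\infty}$. For each small~$\eps$, choose a successful value of the vectors~$\sigma_k$ separately on each block. Then~$\mathbf q+\eps(g(\sigma_k))_k\in\cR_l$. These elements tend to~$\mathbf q$ in~$\cP$ as~$\eps\to0$, by Assumption~\ref{A:space}, because the~$g_i$ do not depend on~$\eps$.

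By Baire's theorem, $\cR=\bigcap_l\cR_l$ is dense. Given~$(c',\Phi,\Psi,\mu)$, take~$l\ge2\mu$ with~$c'\in\fB_l$ and~$\Phi,\Psi\in\cK_l$. Lemma~\ref{L:loop} applies to every~$\mathbf q\in\cR_l$.
\end{proof}

\begin{theorem}\label{T:quant}
Let Assumptions~\ref{A:coef} and~\ref{A:reveal} hold. Fix~$\mathbf c\in\ell^\infty(\N,E)$, $\Phi,\Psi\in H\setminus\{0\}$, and~$\mu>0$. There are~$g_1,\dots,g_J\in\cG$ with~$\sum_i\|g_i\|\le1$ and a finite~$\bar r\le r$ such that, for each~$\gamma>0$ and all small enough~$\eps>0$, there are~$m\le\gamma\log(1/\eps)$ and~$\kappa$ with the following properties. Consider ORHC$(m,\kappa)$ for the coefficient~$(c_k+\eps g(\sigma_k))_k$.
\begin{enumerate}
\item[(i)] There is a choice of~$\sigma_k\in[-1,1]^J$, $k\in\N$, for which
\[
|y(t)|+|\widehat y(t)|+\|u\|_{L^2(t,t+1)}\le\eps^{-\bar r-\gamma}\e^{-\mu t}\bigl(|y_0|+|\widehat y_0|\bigr)+\eps^{-2\bar r-\gamma}\|\delta\|_{L^\infty}
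\]
for all~$y_0$, $\widehat y_0$, $\delta$, and~$t\ge0$. For~$\delta=0$, we have~$\mathcal J\le\eps^{-2\bar r-\gamma}(|y_0|+|\widehat y_0|)^2$.
\item[(ii)] If the~$\sigma_k$ are independent and uniformly distributed and~$\delta=0$, then almost surely~\eqref{final} holds with a finite random constant~$C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{L:block} with~$\fB=\{0\}$, $\cK=\{\Phi,\Psi\}$, the rate~$2\mu$, and some~$\gamma'\in(0,\min\{1,\gamma\})$ in place of~$\gamma$.

For~(i), choose a successful value on each block and use Lemma~\ref{L:loop}. Since~$m\le\gamma'\log(1/\eps)$, we have~$D^m\sqrt\kappa\le\eps^{-\bar r-C'\gamma'}$, with~$C'$ independent of~$\gamma'$ and~$\eps$. Both estimates follow if~$\gamma'$ and then~$\eps$ are small enough.

For~(ii), put~$\vartheta_n=\e^{-2\mu m}$ if~$I_n$ is $(\e^{-2\mu m},\kappa)$-good, and~$\vartheta_n=\Lambda^m$ otherwise. These variables are independent, and the second value has probability at most~$\eps$. Let~$P_n=\vartheta_0\cdots\vartheta_{n-1}$. By the strong law of large numbers, almost surely
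\[
\limsup_{n\to\infty}\,t_n^{-1}\log P_n\le-2\mu+\eps(2\mu+\log\Lambda)<-\mu
\]
for small~$\eps$. By~\eqref{rec}, $|z_n|\le P_n|z_0|$ and~$|y_n|\le P_n(|y_0|+2n\Lambda^m\e^{2\mu m}|z_0|)$. We conclude with~\eqref{inblock}.
\end{proof}

\section{Examples of application}\label{S:ex}
\subsection{Scalar parabolic equations}
Let~$\Omega\subset\R^d$, $d\ge1$, be a bounded connected Lipschitz domain, and let~$\nu>0$. We consider~\eqref{scalar} in~$H=L^2(\Omega)$, with homogeneous Dirichlet or Neumann conditions, and with
\[
a\in L^\infty(\Omega\times\R_+),\qquad b\in L^\infty(\Omega\times\R_+)^d .
\]
Fix a nonempty open set~$\cO\subset\Omega$ and a nonzero~$\chi\in C_c^\infty(\cO)$. Put~$q_0=\chi$ and~$q_i=x_i\chi$ for~$1\le i\le d$. We write~$C_b^\infty$ for the Fr\'echet space of smooth functions with all derivatives bounded, and define
\begin{align*}
\cP_1&=L^\infty(\Omega\times\R_+),\\
\cP_2&=\{q\in C_b^\infty(\R^d\times[0,\infty)):\ q(x,t)=0\text{ for }x\notin\cO\},\\
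\cP_3&=\Bigl\{\textstyle\sum_{i=0}^d\alpha_i(t)q_i(x):\ \alpha_i\in C_b^\infty([0,\infty))\Bigr\}.
\end{align*}

\begin{theorem}\label{T:scalar}
Let~$\cP\in\{\cP_1,\cP_2,\cP_3\}$. There is a dense $G_\delta$ set~$\cR\subset\cP$ with the following property. Let~$q\in\cR$, and let~$a'$ and~$b'$ be bounded and $1$-periodic in time (for example, time-independent). Then, for all nonzero~$\Phi,\Psi\in L^2(\Omega)$ and all~$\mu>0$, equation~\eqref{scalar} with coefficients~$(a+q+a',\,b+b')$ is $\mu$-stabilizable and $\mu$-detectable, and ORHC$(m,\kappa)$ satisfies~\eqref{final} for suitable~$m$ and~$\kappa$.

Moreover, Theorem~\ref{T:quant} holds with~$\bar r=1$ and~$g_i\in C_c^\infty(\cO\times(0,1))$. In particular, for given~$\Phi,\Psi\ne0$ and~$\mu,\gamma>0$, and all small~$\eps$, there is~$q\in\cP_2$ with~$\|q\|_{L^\infty}\le\eps$ for which the ORHC is stabilizing at rate~$\mu$ and, if~$\delta=0$,
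\[
\mathcal J\le\eps^{-2-\gamma}\bigl(|y_0|+|\widehat y_0|\bigr)^2 .
\]
\end{theorem}

We use two known facts about weak solutions of
\[
\partial_tv-\nu\Delta v+av+b\cdot\nabla v+\operatorname{div}(\tilde bv)=0\qquad\text{in }\Omega\times I,
\]
where~$I$ is an open interval and the coefficients are bounded. First, $v$ is continuous in~$\Omega\times I$~\cite[Ch.~III]{LSU68}. Second, if~$v$ vanishes in~$O\times I$ for a nonempty open set~$O\subset\Omega$, then it vanishes in~$\Omega\times I$~\cite{KT09}. Both apply to~\eqref{scalar} with~$u=0$ and, after time reversal, to its adjoint.

\begin{proof}[Proof of Theorem~\ref{T:scalar}]
Take~$A=-\nu\Delta+1$, $E=L^\infty(\Omega\times(0,1))^{1+d}$, and~$\sA(a,b)=a+b\cdot\nabla$. Equation~\eqref{scalar} corresponds to the coefficient~$(a-1,b)$, and Assumption~\ref{A:coef} is clear. Perturbations act on the first component.

For~$\cP_1$ and~$\cP_2$, take~$\cG=C_c^\infty(\cO\times(0,1))$ and~$r=1$. For~$\cP_3$, let~$\cG$ be spanned by the functions~$\alpha(t)q_i(x)$ with~$\alpha\in C_c^\infty(0,1)$, take~$r=\infty$, and replace~$\cO$ by~$\{\chi\ne0\}$. Assumption~\ref{A:space} holds in each case. It remains to check Assumption~\ref{A:reveal}.

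Let~$0\le s<t\le1$, $z=U_c(\cdot,s)\xi$, and~$p=U_c(t,\cdot)^*\xi'$. Suppose that, for each~$g\in\cG$, all derivatives of order at most~$r$ of
\[
F_g(\sigma)=\bigl(U_{c+\sigma g}(t,s)\xi,\xi'\bigr)
\]
vanish at~$\sigma=0$. We claim that
\begin{equation}\label{zp}
zp=0\quad\text{in }\cO\times(s,t).
\end{equation}
For~$r=1$ this follows from~$F_g'(0)=-\int_s^t\int_\Omega gzp$.

For~$r=\infty$, analyticity gives~$F_g(1)=0$ for all~$g\in\cG$. Fix~$\tau\in(s,t)$ and~$q\in\operatorname{span}\{q_0,\dots,q_d\}$. Take~$g=\alpha_hq$, where~$\alpha_h\ge0$ is supported in~$(\tau,\tau+h)$ and has integral~$1$. Multiplying the solution by~$\exp(q\int_\tau^{\,\cdot}\alpha_h)$ removes the term~$g$. The new equation has the same boundary conditions, and its coefficients are bounded uniformly in~$h$. Hence~$U_{c+g}(\tau+h,\tau)z(\tau)\to\e^{-q}z(\tau)$ as~$h\to0$, and so
\[
\int_\Omega\e^{-q}z(\tau)p(\tau)\dd x=0 .
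\]
Differentiating in~$q$ at~$q=0$, we see that~$z(\tau)p(\tau)$ is orthogonal to the algebra generated by~$q_0,\dots,q_d$. This algebra separates the points of~$\cO$ and vanishes at none of them. By the Stone--Weierstrass theorem it is dense in~$C_0(\cO)$, which proves~\eqref{zp}.

Suppose now that Assumption~\ref{A:reveal} fails for the sign~$+$ and some~$(c,\Psi,\xi)$. The derivatives in question are continuous in time, so they vanish at every time. The solution~$z=U_c(\cdot,0)\xi$ satisfies~$z(1)\ne0$. By unique continuation and continuity, $z$ has no zeros in some cylinder~$O\times(t',t)\subset\cO\times(0,1)$. By~\eqref{zp}, the adjoint solution~$p=U_c(t,\cdot)^*\Psi$ vanishes in this cylinder, hence in~$\Omega\times(t',t)$. Thus~$\Psi=p(t)=0$, a contradiction. For the sign~$-$ we exchange the roles of~$z$ and~$p$ and reverse time.

The conclusions now follow from Theorems~\ref{T:generic} and~\ref{T:quant}.
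\end{proof}

\subsection{Optimality of the energy estimate}
\begin{proposition}\label{P:lower}
Let~$a$ and~$b$ be time-independent. Suppose that~$(A+\Arc)^*\varphi=-\lambda\varphi$ with~$\lambda>0$, $|\varphi|=1$, and~$(\varphi,\Phi)=0$. If~$\|q\|_{L^\infty}\le\eps$, then every input for the equation with coefficients~$(a+q,b)$ satisfies
\[
\mathcal J\ge2\lambda\,\eps^{-2}(y_0,\varphi)^2 .
\]
\end{proposition}
\begin{proof}
Assume~$\mathcal J<\infty$. We have~$\frac{\mathrm d}{\mathrm dt}\bigl(\e^{-\lambda t}(y,\varphi)\bigr)=-\e^{-\lambda t}(qy,\varphi)$. Integrating up to times at which~$|y|$ tends to zero gives
\[
|(y_0,\varphi)|\le\eps\int_0^\infty\e^{-\lambda t}|y(t)|\dd t\le\eps\,(2\lambda)^{-1/2}\mathcal J^{1/2}.\qedhere
\]
\end{proof}

For example, take the unit square with Neumann conditions, $b=0$, and a constant~$a<-\nu\pi^2$. Then~$\cos(\pi x_1)$ and~$\cos(\pi x_2)$ span an unstable eigenspace, and the proposition applies to \emph{every} actuator. So the exponent~$2$ in Theorem~\ref{T:scalar} cannot be lowered, even for inputs that know the full state. The example also shows that the unperturbed equation need not be stabilizable by any single actuator.

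\subsection{The Oseen and Navier--Stokes equations}
Let~$\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected smooth domain, and let~$\nu>0$. Let~$H$ be the space of square integrable solenoidal fields tangent to~$\partial\Omega$, and let~$P$ be the Leray projection. The operator~$A=-\nu P\Delta$ is the Stokes operator with no-slip conditions. Put
\[
\fb(v,z)=P(v\cdot\nabla z+z\cdot\nabla v),\qquad\sS(p)=\nabla p+(\nabla p)^\top .
\]
Integration by parts gives~$(\fb(v,z),p)=-\int_\Omega v\cdot\sS(p)z\dd x$ for~$v,z,p\in V$.

Let~$\cP$ be the space of solenoidal fields in~$C_b^\infty(\overline\Omega\times[0,\infty))^d$ that vanish on~$\partial\Omega$. Each~$y_{\rm r}\in\cP$ solves the Navier--Stokes equations with the force~$f_{\rm r}=\dot y_{\rm r}+Ay_{\rm r}+\frac12\fb(y_{\rm r},y_{\rm r})$. We want to stabilize
\begin{equation}\label{NS}
\dot y+Ay+\tfrac12\fb(y,y)=f_{\rm r}+u\Phi,\qquad w=(y,\Psi),
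\end{equation}
to~$y_{\rm r}$. The linearization is~\eqref{sys} with~$\Arc=\fb(y_{\rm r},\cdot)$. We use the controller
\begin{equation}\label{ctrl}
u=(\widehat e,K),\qquad\dot{\widehat e}+A\widehat e+\Arc\widehat e=u\Phi+\bigl((\widehat e+y_{\rm r},\Psi)-w\bigr)L,\qquad\widehat e(0)=0 .
\end{equation}

\begin{theorem}\label{T:NS}
There is a dense $G_\delta$ set~$\cR\subset\cP$ such that the following holds for all~$y_{\rm r}\in\cR$, all~$\Phi,\Psi\in H\setminus\{0\}$, and all~$\mu>0$.

The linearization around~$y_{\rm r}$ is $\mu$-stabilizable and $\mu$-detectable, and ORHC$(m,\kappa)$ satisfies~\eqref{final} for it, for suitable~$m$ and~$\kappa$. Moreover, there are~$K,L\in L^\infty(\R_+,H)$ and~$C,\rho>0$ such that, if~$|y(0)-y_{\rm r}(0)|_V\le\rho$, then~\eqref{NS}--\eqref{ctrl} has a global strong solution and
\[
|y(t)-y_{\rm r}(t)|_V+|\widehat e(t)|_V\le C\e^{-\mu t}|y(0)-y_{\rm r}(0)|_V,\qquad t\ge0 .
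\]
\end{theorem}

We use the unique continuation theorem of Fabre~\cite{Fab96}, which extends~\cite{FL96}, in the following form. Let~$c\in L^\infty(\Omega\times I)^d$, and let~$(p,\pi)\in L^2(I,H^1(\Omega))^d\times L^2(\Omega\times I)$ solve
\begin{equation}\label{adjOseen}
-\partial_tp-\nu\Delta p-\sS(p)c+\nabla\pi=0,\qquad\operatorname{div}p=0 .
\end{equation}
No boundary condition is imposed. If~$p=0$ in~$O\times I$ for a nonempty open set~$O\subset\Omega$, then~$p=0$ in~$\Omega\times I$.

\begin{proof}[Proof of Theorem~\ref{T:NS}]
Let~$E$ consist of the solenoidal fields~$c$ on~$\Omega\times(0,1)$ that vanish on~$\partial\Omega$ and have~$c,\nabla c\in L^\infty$. Put~$\sA(c)=\fb(c,\cdot)$, and let~$\cG$ consist of the solenoidal fields in~$C_c^\infty(\Omega\times(0,1))^d$. Assumptions~\ref{A:coef} and~\ref{A:space} hold. We check Assumption~\ref{A:reveal} with~$r=2$.

Let~$0\le s<t\le1$, $z=U_c(\cdot,s)\xi$, and~$p=U_c(t,\cdot)^*\xi'$. Both belong to~$L^2(D(A))\cap H^1(H)$ on compact subintervals of~$(s,t)$, and~$p$ solves~\eqref{adjOseen}. The field~$z$ is continuous for times larger than~$s$, since it is continuous with values in~$D(A^{7/8})\subset C(\overline\Omega)^d$.

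\emph{Step 1.} Suppose that~$\partial_\sigma^2(U_{c+\sigma g}(t,s)\xi,\xi')=0$ at~$\sigma=0$ for all~$g\in\cG$. We show that
\begin{equation}\label{zS}
\sS(p)=0\quad\text{almost everywhere on }\{z\ne0\}\cap\bigl(\Omega\times(s,t)\bigr).
\end{equation}
Let~$\mathcal Tf$ be the solution of~$\dot v+Av+\sA(c)v=f$ with~$v(s)=0$. By Duhamel's formula, the second derivative equals~$2Q(g,g)$, where
\[
Q(g_1,g_2)=\int_s^t\bigl(\fb(g_1,\mathcal T\fb(g_2,z)),p\bigr)\dd\tau .
\]
Extend~$Q$ and all pairings bilinearly to complex fields. Then~$\operatorname{Re}Q(\bar g,g)=0$ for all complex~$g$. Take~$g=\e^{\mathrm i\omega\tau}\phi$, with~$\phi$ solenoidal, smooth, and compactly supported in~$\Omega\times(s,t)$. Put
\[
f=\fb(\phi,z),\qquad\zeta=P\bigl(\sS(p)\bar\phi\bigr),\qquad v_\omega=\e^{-\mathrm i\omega\tau}\mathcal T(\e^{\mathrm i\omega\tau}f),
\]
so that~$Q(\bar g,g)=-\int_s^t(v_\omega,\zeta)\dd\tau$. The operator~$\mathcal T$ is bounded from~$L^2(H)$ into~$L^2(D(A))$, and compact into~$L^2(V)$. Hence, as~$\omega\to\infty$, we have~$v_\omega\to0$ in~$L^2(V)$ and~$Av_\omega\to0$ weakly in~$L^2(H)$. Also, $\zeta\in L^2(H)\cap H^1(V')$ has compact support in time. Testing
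\[
\dot v_\omega+\mathrm i\omega v_\omega+Av_\omega+\sA(c)v_\omega=f
\]
with~$\zeta$ therefore gives~$\mathrm i\omega\int_s^t(v_\omega,\zeta)\dd\tau\to\int_s^t(f,\zeta)\dd\tau$. It follows that
\begin{equation}\label{Im}
\operatorname{Im}\int_s^t\!\!\int_\Omega\fb(\phi,z)\cdot\sS(p)\bar\phi=0 .
\end{equation}
Let~$k,l\in\R^d$ be orthogonal unit vectors, and let~$\chi\in C_c^\infty(\Omega\times(s,t))$ be real. With~$\psi=\chi\e^{\mathrm i\lambda k\cdot x}$, choose the solenoidal field
\[
\phi=(\mathrm i\lambda)^{-1}\bigl((k\cdot\nabla\psi)\,l-(l\cdot\nabla\psi)\,k\bigr)=\e^{\mathrm i\lambda k\cdot x}\bigl(\chi l+O(\lambda^{-1})\bigr).
\]
The field~$z\cdot\nabla\phi-\phi\cdot\nabla z$ is solenoidal and compactly supported. Thus
\[
\fb(\phi,z)=z\cdot\nabla\phi-\phi\cdot\nabla z+2P(\phi\cdot\nabla z)=\mathrm i\lambda(z\cdot k)\chi\,\e^{\mathrm i\lambda k\cdot x}\,l+O(1)
\]
in~$L^2(\Omega\times(s,t))$. Dividing~\eqref{Im} by~$\lambda$ and letting~$\lambda\to\infty$ gives~$\iint\chi^2(z\cdot k)\,l\cdot\sS(p)l=0$. Hence, almost everywhere, $(z\cdot k)\,l\cdot\sS(p)l=0$ for all orthogonal~$k$ and~$l$.

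Where~$z\ne0$, every~$l$ not parallel to~$z$ is orthogonal to some~$k$ with~$z\cdot k\ne0$. So the quadratic form of the symmetric matrix~$\sS(p)$ vanishes there, which proves~\eqref{zS}.

\emph{Step 2.} Suppose that~$\sS(p)=0$ in~$O\times I$, with~$O$ a ball and~$\overline I\subset(s,t)$. We show that~$p=0$ in~$\Omega\times I$. In~$O\times I$ we have~$p=\alpha(\tau)+B(\tau)x$, with~$B$ skew-symmetric and~$\alpha,B\in H^1(I)$. By~\eqref{adjOseen}, $\dot\alpha+\dot Bx$ is a gradient, so~$\dot B=0$. Then~$p-\alpha-Bx$ solves~\eqref{adjOseen} in~$\Omega\times I$, with the pressure~$\pi-\dot\alpha\cdot x$, and it vanishes in~$O\times I$. By unique continuation, $p$ is a rigid motion in all of~$\Omega$. The no-slip condition forces~$p=0$.

\emph{Step 3.} Suppose that Assumption~\ref{A:reveal} fails for the sign~$+$. The field~$z=U_c(\cdot,0)\xi$ satisfies~$z(1)\ne0$, so it has no zeros in some cylinder~$O\times(t',t)$. By Steps~1 and~2, $p=U_c(t,\cdot)^*\Psi$ vanishes on~$(t',t)$. Hence~$\Psi=0$, a contradiction.

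Suppose that it fails for the sign~$-$. Take~$z=U_c(\cdot,0)\Psi$ and~$p=U_c(1,\cdot)^*\xi$. Since~$\Psi\ne0$, the field~$z$ has no zeros in some cylinder. By Steps~1 and~2, $p$ vanishes at some time. Hence~$T_c^-\xi=p(0)=0$, again a contradiction.

Theorem~\ref{T:generic}, with~$\mathbf c=0$ and~$c'=0$, now gives the assertions about the linearization.

\emph{Step 4.} Choose~$K$ and~$L$ for the rate~$2\mu$. Put~$e=y-y_{\rm r}$ and~$z=\widehat e-e$. Then
\begin{align*}
\dot e+Ae+\Arc e-(e,K)\Phi&=(z,K)\Phi-\tfrac12\fb(e,e),\\
\dot z+Az+\Arc z-(z,\Psi)L&=\tfrac12\fb(e,e).
\end{align*}
The linear part is triangular, so it is uniformly exponentially stable in~$H\times H$ with rate~$3\mu/2$. Let~$\mathcal X$ be the space of pairs~$X$ whose components, multiplied by~$\e^{\mu t}$, belong to~$L^\infty(\R_+,V)\cap L^2(\R_+,D(A))$. By this stability and maximal regularity for~$A$, the linear system with source~$F$ satisfies
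\[
\|X\|_{\mathcal X}\le C\bigl(|X(0)|_{V\times V}+\|\e^{\mu t}F\|_{L^2(\R_+,H\times H)}\bigr).
\]
For~$d\le3$ we have~$|\fb(e,e')|\le C(|e|_V|e'|_{D(A)}+|e'|_V|e|_{D(A)})$. The contraction principle in a small ball of~$\mathcal X$ gives the solution and the estimate.
\end{proof}

\section{Conclusions}\label{S:concl}
For the equations considered here, the coefficients for which a given actuator and a given sensor fail to achieve a given rate form a nowhere dense set. What remains of the obstruction is a cost. For scalar equations, the energy needed after a suitable perturbation of size~$\eps$ is at most~$\eps^{-2-o(1)}$, and this exponent is optimal.

\subsection{On the constants}
The functions~$g_i$ and the threshold for~$\eps$ come from a compactness argument, so they are not explicit. It would be useful to quantify their dependence on~$\nu$, on~$\mu$, and on the size of the actuator. Theorem~\ref{T:quant} gives the energy bound~$\eps^{-4-o(1)}$ for the Oseen equations; we do not know whether this exponent is optimal.

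\subsection{On generic forces}
Theorem~\ref{T:NS} is local, and it concerns generic flows. A stronger statement would be that, for a generic force, \emph{all} bounded solutions are stabilizable by one actuator. Our proof does not give this. The flow would depend on past perturbations while the adjoint state depends on future ones, and the conditioning in Step~4 of Lemma~\ref{L:block} would be lost.

\end{document}
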